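\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}\usepackage{amsmath,amssymb,amsthm,titlesec}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection.}{0.5em}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection.}{0.5em}{}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\osc}{osc}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}

\begin{document}
\title{The exact limit of dual entropic optimizers in almost-linear time,\\
with applications to cycle means and assignment games}
\author{Claude}
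\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For transport problems between discrete marginals, the dual entropic optimizers converge
to a distinguished dual optimizer, the centroid. We show that, given one primal optimizer,
the centroid can be computed exactly with an expected number of arithmetic operations that
is almost linear in the size of the cost matrix. Costs and marginals are arbitrary real
numbers. The problem is equivalent to max-balancing an $n\times n$ matrix, for which we
lower the bound $O(n^3)$ of Young, Tarjan and Orlin to $n^{2+o(1)}$. The same bound follows
for the minimum cycle mean with real weights and, given an optimal matching, for the
nucleolus of an assignment game. We also show that a spanning tree rule previously proposed
for the centroid can fail.
\end{abstract}

\section{Introduction.}
Entropic regularization is a standard way of solving optimal transport problems \cite{PC}.
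Besides a coupling it produces dual variables, which serve as prices in economic models and
as gradients in learning problems. The unregularized dual problem often has many solutions;
this is typical for two empirical measures of equal size. Nutz and Wiesel \cite{NW} show in
great generality that cluster points of the entropic dual variables are dual optimizers.
For finite supports, Cominetti and San Mart\'in \cite{CSM} prove that there is only one
cluster point. They call it the centroid and obtain it from a nested sequence of linear
programs.

Acciaio and Neumann \cite{AN} look for a direct way to compute this point. They describe the
dual optimizers through the connected components of the support of a primal optimizer, and
propose to read off the centroid from a minimum spanning tree on the components. Their rule
involves no accuracy parameter and costs little more than reading the cost matrix. However,
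it only takes cycles of length two into account, and Example~\ref{ex} shows that its output
can be infeasible. The correct condition involves cycles of all lengths. Up to sign, it is
the max-balancing condition of Schneider and Schneider \cite{SS}; see \cite{HPTH} for its use
in selecting dual solutions of assignment problems. To our knowledge, the fastest exact
algorithm for it is still that of Young, Tarjan and Orlin \cite{YTO} from 1991, which takes
$O(n^3)$ operations for $n$ components.

Our main result, Theorem~\ref{thm:main}, is an exact randomized algorithm with $n^{2+o(1)}$
expected operations for arbitrary real data. Thus the centroid can be found essentially as
fast as \cite{AN} intended, and the exponent is that of the input size. The theorem also gives
the minimum cycle mean of a real matrix, for which we know of no earlier exact algorithm with
a smaller exponent than Karp's $O(n^3)$ from 1978 \cite{Karp}. The closest results concern the
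sign of this mean: following Fineman \cite{Fin}, negative cycles for real weights can now be
detected in time $n^{2+o(1)}$ \cite{KS,LLZ}. We do not use these results. Iterative methods for
balancing \cite{SchS} and for cycle means \cite{AP} are approximate, and their cost depends on
the accuracy. The same holds for the almost-linear entropic transport solver of \cite{CKLPPS}.

The proof has two parts. The first is an auxiliary routine that reduces the error by a
polynomial factor in almost-linear time. It uses the potential reduction method of
\cite{CKLPPS} and the data structure of \cite{CKLMP}. This does not suffice, since real data
may contain a long sequence of widely separated scales, at each of which only a few
constraints are resolved. The second part is the main one. We maintain short random reference
walks along the constraints that are still undecided, and these walks change only
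$n^{1+o(1)}$ times in total. We then build a model with $Jn^{1+o(1)}$ arcs that is accurate on
all the scales covered by the next $J$ changes. A binary recursion on $J$ finishes the proof.
Resolving constraints by solving rounded problems goes back to Tardos \cite{Tardos}, and
jumping over empty scales by linear algebra to Vavasis and Ye \cite{VY}. Our walks adapt the
least-element lists of Cohen \cite{Cohen} and the random clusterings of Baswana, Khurana and
Sarkar \cite{BKS}.

\medskip\noindent{\bf Organization of the paper.}
Section~\ref{sec:prelim} collects the required facts on transport and on graphs.
Section~\ref{sec:centroid} characterizes the centroid and states the main result.
Sections~\ref{sec:reduce} and~\ref{sec:exact} contain the two parts of its proof.
Section~\ref{sec:appl} treats the applications.

\section{Preliminaries.}\label{sec:prelim}
We fix the notation and state the results that we take from the literature.

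\subsection{Finite Optimal Transport.}
Let $\mu,\nu$ be probability measures with finite supports $\X,\Y$, and let
$c:\X\times\Y\to\mathbb R$. A \emph{primal optimizer} is a coupling $\gamma$ of $\mu$ and $\nu$
that minimizes $\int c\,d\gamma$. The \emph{slack} of a pair $(\varphi,\psi)$ at $(x,y)$ is
$c(x,y)-\varphi(x)-\psi(y)$. A \emph{dual optimizer} maximizes
$\int\varphi\,d\mu+\int\psi\,d\nu$ among the pairs with nonnegative slack. Given a dual
optimizer, a coupling is optimal if and only if the slack vanishes on its support.

Fix $x_0\in\X$. For $\varepsilon>0$, the \emph{dual entropic optimizer} is the unique pair
$(\varphi^\varepsilon,\psi^\varepsilon)$ with $\varphi^\varepsilon(x_0)=0$ for which
\[
\gamma^\varepsilon(x,y)=\exp\big((\varphi^\varepsilon(x)+\psi^\varepsilon(y)-c(x,y))/\varepsilon\big)
\]
is a coupling of $\mu$ and $\nu$.

\begin{theorem}[\cite{CSM}, Proposition 3.2]\label{thm:CSM}
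As $\varepsilon\to0$, the pairs $(\varphi^\varepsilon,\psi^\varepsilon)$ converge to a dual
optimizer $(\hat\varphi,\hat\psi)$, called the centroid.
\end{theorem}

\subsection{Graph Theory.}
Let $D$ be a strongly connected digraph on a set $V$ with $|V|\ge2$ and real arc weights $w_e$.
Parallel arcs are allowed and loops are not. Cycles are directed unless stated otherwise,
whereas \emph{components} of an arc set ignore directions. A \emph{potential} is a function
$p:V\to\mathbb R$, and we write $\osc p=\max p-\min p$. The \emph{level} of an arc $e=(u,v)$ is
\[
\ell_p(e)=w_e+p(v)-p(u).
\]
The \emph{imbalance} $\beta(p)$ is the least $b\ge0$ such that every arc $e$ lies on a cycle
whose levels are all at most $\ell_p(e)+b$. We call $p$ \emph{balanced} if $\beta(p)=0$.
For $\emptyset\ne S\subsetneq V$, let $\mathrm{out}_p(S)$ and $\mathrm{in}_p(S)$ be the least
levels of an arc leaving and entering $S$, respectively. The qualitative content of the next
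two lemmas is classical \cite{SS}. We include proofs because we need the estimates.

\begin{lemma}\label{lem:stab}
For all potentials $p,q$:
\begin{itemize}
\item[(i)] $\beta(p)=\max_S(\mathrm{out}_p(S)-\mathrm{in}_p(S))$;
\item[(ii)] $\osc(p-q)\le\frac12(|V|-1)(\beta(p)+\beta(q))$ and
$\beta(p)\le\beta(q)+2\osc(p-q)$.
\end{itemize}
Moreover, a balanced potential exists and is unique up to a constant. It lexicographically
maximizes the vector of levels sorted in increasing order.
\end{lemma}

\begin{proof}
(i): A cycle through the lowest arc entering $S$ must leave $S$, which gives ``$\ge$''.
Conversely, let $b$ be the maximum and $e=(u,v)$. Let $S$ be the set reachable from $v$ by arcs
of level at most $\ell_p(e)+b$. If $u\notin S$, then
$\mathrm{out}_p(S)>\ell_p(e)+b\ge\mathrm{in}_p(S)+b$, a contradiction.

(ii): Let $d$ be a gap between consecutive values of $p-q$, and let $S$ be the set of vertices
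below it. Then $\mathrm{out}_p(S)\ge\mathrm{out}_q(S)+d$ and
$\mathrm{in}_p(S)\le\mathrm{in}_q(S)-d$, so $2d\le\beta(p)+\beta(q)$ by (i). Summing over the
gaps gives the first bound. The second follows from $|\ell_p-\ell_q|\le\osc(p-q)$.

The potentials whose levels are all at least $\min_e w_e$ form a nonempty compact set modulo
constants. Hence a lexicographic maximizer $p$ exists. If
$\mathrm{out}_p(S)>\mathrm{in}_p(S)$, adding a small positive constant on $S$ would improve it.
So $p$ is balanced, and uniqueness follows from (ii).
\end{proof}

To \emph{contract} disjoint sets $U_1,\dots,U_s$ \emph{along} a function $q$ on their union is
to allow only potentials that differ from $q$ by a constant on each $U_j$. These are the
potentials of the digraph in which each $U_j$ is one vertex and the weights are $\ell_q$,
where $q=0$ outside the sets $U_j$. We drop loops and may keep only the lightest among
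parallel arcs. By Lemma~\ref{lem:stab}-(i), contraction does not increase the imbalance of an
allowed potential.

\begin{lemma}\label{lem:local}
Let $p^*$ be balanced.
\begin{itemize}
\item[(i)] Every component $U$ of $\{\ell_{p^*}\le t\}$, or of $\{\ell_{p^*}<t\}$, is strongly
connected by these arcs, and $p^*$ is balanced on the subgraph of $D$ induced by $U$.
\item[(ii)] If a set $U$ is contracted along $q$, then the balanced potential $q'$ of the
contracted digraph satisfies $\osc_V(q'-p^*)\le|V|\osc_U(q-p^*)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i): An arc $e$ of the sublevel set lies on a cycle with levels at most $\ell_{p^*}(e)$, and
this cycle stays in the component of $e$. This gives strong connectivity. Any other arc within
$U$ can then be closed to a cycle by arcs of the sublevel set.

(ii): Let $d=\osc_U(q-p^*)$ and shift $q$ so that $0\le q-p^*\le d$ on $U$. Let $\tilde p$
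equal $q$ on $U$ and $p^*$ elsewhere. Then $\osc(\tilde p-p^*)\le d$, so $\tilde p$ has imbalance
at most $2d$, also after contraction. Lemma~\ref{lem:stab}-(ii) gives
$\osc(q'-\tilde p)\le(|V|-1)d$.
\end{proof}

\subsection{Algorithms.}
Time is measured by the number of arithmetic operations. Real input data are only added,
subtracted, compared, and multiplied or divided by integers. For a digraph with $m$ arcs we use
three known tools.

First, Tarjan's hierarchical clustering \cite{Tarjan} finds in time $O(m\log m)$, for all arcs,
the least level at which their two ends become strongly connected. In particular it computes
$\beta(p)$. Second, for integer weights of size $m^{O(1)}$ without negative cycles, a potential
with nonnegative levels can be found in expected time $m\log^{O(1)}m$ \cite{BNW}.

The third tool is a min-ratio cycle solver. A \emph{circulation} is a real vector on the arcs
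that satisfies flow conservation at every vertex. Given lengths $L_e>0$, we write
$\|\Delta\|=\sum_eL_e|\Delta_e|$.

\begin{theorem}[\cite{CKLMP}, Section 3]\label{thm:solver}
There are $\kappa=m^{-o(1)}$ in $(0,\frac12]$ and a deterministic data structure that maintains
a circulation $f$, lengths $L$ and gradients $g$, all polynomially bounded, as follows.
Put $\zeta=\kappa/100$. A \emph{step} does one of two things:
\begin{itemize}
\item it certifies that $|g\cdot\Delta|\le\frac12\|\Delta\|$ for all circulations $\Delta$; or
\item it adds to $f$ a circulation $\Delta$ with $\|\Delta\|=\zeta$ and
$g\cdot\Delta\le-\kappa\zeta$, and reports some arcs together with their flows. The lengths and
gradients of these arcs may then be reset.
\end{itemize}
Between steps, $L_e|f_e-\bar f_e|\le\zeta$ for all $e$, where $\bar f_e$ is the last reported
(or the initial) flow. The gradient of an arc may be changed at any time. A sequence of $t$
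steps and gradient changes takes time $(m+t)m^{o(1)}$, including all resets.
\end{theorem}

This is \cite[Definition 3.7 and Theorem 3.8]{CKLMP}, restated in
\cite[Definition 2.1 and Theorem 4]{Liu}, with the parameters fixed. The interface given there
lists updates only for reported arcs. Changing a gradient alone is possible on any arc, because
the underlying cycle-finding structure is fully dynamic \cite[Sections 1 and 3]{CKLMP} and
reporting depends only on lengths and flows.

\section{The Centroid as a Balanced Potential.}\label{sec:centroid}
Let $\gamma$ be a primal optimizer. As in \cite{AN}, view its support as a bipartite graph with
components $X_a\cup Y_a$, $a=1,\dots,N$. By traversing a spanning forest we find
$(\varphi^\circ,\psi^\circ)$ with zero slack on this forest. Every dual optimizer then has the form
\begin{equation}\label{eq:form}
\varphi=\varphi^\circ+p(a)\ \text{ on }X_a,\qquad \psi=\psi^\circ-p(a)\ \text{ on }Y_a.
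\end{equation}
For $N=1$ this determines the centroid, so let $N\ge2$. We give the complete digraph on
$\{1,\dots,N\}$ the weights
\[
w_{ab}=\min_{x\in X_a,\,y\in Y_b}\big(c(x,y)-\varphi^\circ(x)-\psi^\circ(y)\big).
\]
The level $\ell_p(a,b)$ is then the least slack of \eqref{eq:form} on $X_a\times Y_b$.

\begin{prop}\label{prop:centroid}
The centroid is given by \eqref{eq:form} with $p$ balanced. Its slack vanishes exactly on the
union of the supports of all primal optimizers.
\end{prop}

\begin{proof}
Write the centroid in the form \eqref{eq:form}. For a nonempty proper set $S$ of components,
let $X_S,Y_S$ be the corresponding unions. Since $\mu(X_S)=\nu(Y_S)$, we have
\[
\gamma^\varepsilon\big(X_S\times(\Y\setminus Y_S)\big)
=\gamma^\varepsilon\big((\X\setminus X_S)\times Y_S\big).
\]
Apply $-\varepsilon\ln$ and let $\varepsilon\to0$. Theorem~\ref{thm:CSM} gives
$\mathrm{out}_p(S)=\mathrm{in}_p(S)$, so $p$ is balanced.

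The slack vanishes on every optimal support. Conversely, suppose that it vanishes at
$(x,y)\in X_a\times Y_b$ with $\gamma(x,y)=0$. If $a\ne b$, the arc $(a,b)$ lies on a cycle
whose levels are all zero. Whether or not $a=b$, we thus find a closed walk through $(x,y)$
that passes from $\X$ to $\Y$ along pairs of zero slack and back along the support of $\gamma$.
Moving a small mass from the latter pairs to the former gives an optimizer that charges $(x,y)$.
\end{proof}

\begin{example}\label{ex}
Let $\mu=\nu$ be uniform on $\{1,2,3\}$, let $x_0=1$, and let
\[
c=\begin{pmatrix}0&1&10\\9&0&1\\1&9&0\end{pmatrix}.
\]
The diagonal coupling is the only optimizer, and $w_{ab}=c(a,b)$. The arcs of the cycle
$1\to2\to3\to1$ all have the least weight. So $p=0$ is balanced and the centroid is $(0,0)$.
Algorithm~1 of \cite{AN} ranks the pairs by $(w_{ab}+w_{ba})/2$ and selects the tree with edges
$\{1,2\},\{2,3\}$. Theorem~4.3 there then gives $\varphi=-\psi=(0,4,8)$. This pair is
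infeasible, since $\varphi(3)+\psi(1)=8>c(3,1)$. \hfill$\diamond$
\end{example}

Up to adding a constant to all weights, every weighted complete digraph arises as in this
example. So computing centroids and computing balanced potentials are the same problem.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given arbitrary real weights on the complete digraph with
$n$ vertices, always returns the exact balanced potential. Its expected time is $n^{2+o(1)}$.
\end{theorem}

\begin{corollary}\label{cor:main}
Given $c$ and one primal optimizer, the centroid and the union of the supports of all primal
optimizers can be computed exactly in expected time
$O(|\X||\Y|)+\min(|\X|,|\Y|)^{2+o(1)}$.
\end{corollary}

\begin{proof}
The weights are computed in time $O(|\X||\Y|)$, and $N\le\min(|\X|,|\Y|)$. Now apply
Theorem~\ref{thm:main} and Proposition~\ref{prop:centroid}.
\end{proof}

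\section{Reducing the Imbalance.}\label{sec:reduce}
This section provides the auxiliary routine. It raises lower bounds on the levels, and stops
doing so on an arc once that arc carries a large flow. The stopping rule follows the treatment
of strongly connected components in \cite{CKLMP}.

\begin{prop}\label{prop:reduce}
Given a strongly connected digraph with at most $m$ arcs and real weights, a potential $p$, and
a positive integer $R\le m^{O(1)}$, one can find a potential $p'$ with
$\beta(p')\le\beta(p)/R$ in expected time $m^{1+o(1)}$.
\end{prop}

\begin{proof}
By adding parallel copies, we may assume that there are $m$ arcs. Let $b=\beta(p)>0$.

\emph{Step 1: Reduction to small integers.}
Sort the levels $\ell_p(e)$, move the lowest to $0$, and shorten every gap larger than $4mb$ to
$4mb$. Use the resulting numbers as new weights, with levels $\ell'$ and imbalance $\beta'$.
If $\osc q\le mb$ and $0\le d\le b$, then for all arcs $e,e'$,
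\[
\ell_{p+q}(e')\le\ell_{p+q}(e)+d\iff\ell'_q(e')\le\ell'_q(e)+d.
\]
Indeed, the two level differences agree unless a shortened gap separates $e$ and $e'$. In that
case they have the same sign and modulus at least $2mb$. Hence $\beta'(0)\le b$. By
Lemma~\ref{lem:stab}, any $q$ with $\beta'(q)\le b/R$ has $\osc q\le mb$, and so
$\beta(p+q)\le b/R$.

Round the new weights down to multiples of $b/(2R)$ by binary search. It now suffices to reach
imbalance at most $1$ for integer weights in $[0,W]$, where $W=8m^2R$. After an affine change,
the weights $w_e$ lie in $[1/m,2/m]$ and the target is $\omega=1/(mW)$. Put
$\theta=\omega/(24m^2)$.

\emph{Step 2: The algorithm.}
Start with a circulation $f$ with $1\le f\le3m$, obtained by closing up every arc through a
fixed in-tree and out-tree. Each arc has a threshold $t_e$, initially $0$, and is initially
\emph{active}. Write $r_e=w_e-t_e$ and $\chi(x)=1/x+1/x^2$. We run the solver of
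Theorem~\ref{thm:solver} with $L_e=\chi(\bar f_e)$ and $g_e=r_e-L_e$. While an active arc
exists, we do the following.
\begin{itemize}
\item[(1)] Perform steps until the solver gives a certificate.
\item[(2)] Take the active arc $e$ with the least value of $t_e+L_e/4$. If $L_e\le\theta$,
deactivate $e$. Otherwise raise $t_e$ by $L_e/4$.
\end{itemize}
At the start of (2), the certificate shows that the sums over any cycle $C$ satisfy
\begin{equation}\label{eq:cert}
\tfrac12L(C)\le r(C)\le\tfrac32L(C).
\end{equation}
With $\bar t=\max_et_e$, every cycle satisfies at all times
\begin{equation}\label{eq:inv}
r(C)\ge\theta/4,\qquad \sum_{e\in C\text{ active}}(\bar t-t_e)\le r(C).
\end{equation}
Both hold initially. After a raise on $C$ we have $r(C)\ge L(C)/4\ge\theta/4$ by
\eqref{eq:cert}. The second inequality is preserved by deactivations and by raises that leave
$\bar t$ unchanged. If $\bar t$ increases, its new value is at most $t_e+L_e/4$ for every active
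$e$, and the inequality follows again from \eqref{eq:cert}.

\emph{Step 3: Running time.}
Consider $\Psi=\sum_e(r_ef_e+1/f_e-\ln f_e)$, which is initially at most $7m$. Since
$L_e\ge1/\bar f_e$, we have $|f_e/\bar f_e-1|\le2\zeta$ throughout a step. So $f$ stays positive
and $|\chi(f_e)-L_e|\le6\zeta L_e$. Each step that changes $f$ therefore lowers $\Psi$ by at
least $\kappa\zeta/2$. Each raise lowers it by $f_eL_e/4\ge1/8$.

Let $F=\max_ef_e$. Decomposing $f$ into cycles and using \eqref{eq:inv} gives
\[
\Psi\ge\theta F/4-m\ln F+1/\min_ef_e .
\]
Hence $\Psi\ge-m\ln(4m/\theta)$, and all $f_e$ and $1/f_e$ stay polynomially bounded. Also
$t_e\le2$ by \eqref{eq:inv}. There are thus $m^{1+o(1)}$ steps and raises. With a heap for (2),
they take time $m^{1+o(1)}$.

\emph{Step 4: The output.}
Round the final $r_e$ down to multiples of $\theta/(4m)$. By \eqref{eq:inv} no cycle becomes
negative, so \cite{BNW} gives a potential $q$ with $\ell_q(e)\ge t_e$ for all $e$.

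Fix $e$ and consider the values of $f,L,t,r$ at the moment of its deactivation. Then
$f_e\ge1/(2\theta)$. As $f$ is a sum of at most $m$ cycle flows, some cycle $C\ni e$ has
$f\ge1/(2m\theta)$ on all its arcs. These arcs have length at most $8m\theta$, so
$r(C)\le12m^2\theta=\omega/2$. By \eqref{eq:inv}, $\bar t\le t_e+\omega/2$. Thresholds only
increase, so the numbers $\ell_q(e')-t_{e'}$, $e'\in C$, are nonnegative, and their sum is
$r(C)$. Therefore
\[
\ell_q(e')\le\bar t+\omega/2\le t_e+\omega\le\ell_q(e)+\omega\qquad\text{for all }e'\in C.
\]
This shows that $q$ has imbalance at most $\omega$.
\end{proof}

\section{Exact Balancing.}\label{sec:exact}
We now prove Theorem~\ref{thm:main}. Let $D$ be the complete digraph on $V$, with $|V|=n$.
We assume that $n$ exceeds a large absolute constant and solve smaller instances by \cite{YTO}.
An \emph{exact call} is a recursive call of the whole algorithm, and its \emph{size} is its
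number of vertices. Our aim is to find the balanced potential $p^*$ on more than half of $V$.
One exact call then finishes the computation.

\subsection{States.}
Let $\lambda^*$ be the least $t$ for which $\{\ell_{p^*}\le t\}$ has a component with more than
$n/2$ vertices, and put $\rho(e)=\ell_{p^*}(e)-\lambda^*$. For $\tau\in[0,\infty]$, the
\emph{state} $S_\tau$ consists of the following objects.
\begin{itemize}
\item The component $V_\tau$ of $\{\rho\le\tau\}$ that has more than $n/2$ vertices.
\item The \emph{clusters}, which are the components of $\{\rho<-\tau\}$ within $V_\tau$, together
with $p^*$ on each cluster up to a constant. A cluster has at most $n/2$ vertices.
\item For each ordered pair of distinct clusters, the \emph{leading arc}, which is the arc from
the first to the second with the least $\rho$. Ties are broken by a fixed order.
\item The set $A_\tau$ of \emph{live} arcs, which are the leading arcs with $\rho\le\tau$.
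\end{itemize}
Leading arcs can be identified from the values of $p^*$ within clusters. Live arcs satisfy
$|\rho|\le\tau$. Contracting the clusters along $p^*$ and keeping the live arcs gives a strongly
connected digraph $D_\tau$ on which $p^*$ is balanced, by Lemma~\ref{lem:local}-(i).

The state $S_\infty$ is known, since its clusters are singletons and all arcs are live.
As $\tau$ decreases, clusters merge or leave $V_\tau$, and $A_\tau$ shrinks. There are at most
$n^2$ different states, and $\tau\mapsto S_\tau$ is right-continuous. This chain of states
depends only on the input, and not on any random choice of the algorithm.

\subsection{Reference Walks.}
Let $k=\lceil\sqrt{\log_2n}\,\rceil$ and $s=\lceil6n^{1/k}\ln n\rceil$. A \emph{move} traverses
an arc in either direction or pauses at a vertex. For a walk $P$ made of moves, let $w(P)$ be the
signed sum of its weights and $h(P)$ the signed number of its arcs. Walks run on the original
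vertices, without any contraction.

For each $j\le s$, choose once and for all a random order on $V$ and $2k$ random orders on the
set of moves, all uniform and independent. For an \emph{index} $i=(r,j)$ with $0\le r\le2k$ and
for $v\in V_\tau$, let $P_i(v)$ be the lexicographically least walk of $r$ moves in $A_\tau$ that
ends at $v$. Here starting vertices are compared first, and then the successive moves, each in
its own order. There are $n^{1+o(1)}$ of these \emph{reference walks}.

An index $i$ \emph{covers} a live arc $e=(u,v)$ if $P_i(u)$ and $P_i(v)$ start at the same
vertex $o$. We assign $e$ to the first such index. Let $C_e$ be the closed walk formed by
$P_i(u)$, the arc $e$, and $P_i(v)$ reversed. It has at most $4k+1$ arcs, and
\begin{equation}\label{eq:closed}
w(C_e)-h(C_e)\lambda^*=\text{the signed sum of $\rho$ along }C_e .
\end{equation}
We call $e$ \emph{flat} if $h(C_e)=0$ and \emph{twisted} otherwise. Its \emph{key} is $w(C_e)$
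in the first case and $w(C_e)/h(C_e)$ in the second. A \emph{block} is the set of live arcs that
share the tuple $(i,o,h(P_i(u)),h(P_i(v)))$.

Between two consecutive states we count the following \emph{events}:
\begin{itemize}
\item one for each reference walk that changes or disappears;
\item one for each unit by which the number of clusters drops;
\item one if the binary length of the number of twisted arcs changes, where $0$ has length $0$.
\end{itemize}
We measure progress by
\[
\Phi(\tau)=\#\{\text{events from }S_\infty\text{ to }S_\tau\}+|A_\infty\setminus A_\tau|/n .
\]

\begin{lemma}\label{lem:walks}
There is an explicit $\Lambda=n^{o(1)}$ such that, with probability $1-o(1)$, every live arc of
every state is covered and $\Phi(0)<\Lambda n$.
\end{lemma}

\begin{proof}
Fix a state and a live arc $(u,v)$. Let $B_r$ be the ball of radius $r$ around $u$ in the
undirected graph of $A_\tau$. Some odd $r<2k$ satisfies $|B_{r+1}|\le n^{1/k}|B_{r-1}|$. The balls
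of radius $r$ around $u$ and $v$ both lie between $B_{r-1}$ and $B_{r+1}$. So each index $(r,j)$
covers the arc with probability at least $n^{-1/k}$, and all of them fail with probability at
most $n^{-6}$. A union bound over arcs and states proves the first assertion.

For a fixed decreasing sequence of subsets of a randomly ordered set of size $d$, the expected
number of different minima is at most $1+\ln d$. To see this, list the elements in reverse order
of removal; the $t$-th is smaller than all earlier ones with probability $1/t$. The sets of walks
of $r$ moves ending at $v$ form a fixed decreasing sequence. Apply the bound to their starting
vertices. Then condition on the vertex order, and apply it to the first move in each period
during which the start of $P_i(v)$ is constant. Continuing in this way, we find that $P_i(v)$
takes at most $(1+\ln 2n^2)^{2k+1}=n^{o(1)}$ values in expectation.

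Hence there are $n^{1+o(1)}$ expected events of the first kind. There are at most $n$ of the
second kind. While no walk changes, the set of twisted arcs only shrinks, so the third kind costs
at most a further factor $O(\log n)$. Markov's inequality, with one more factor $\ln n$ in
$\Lambda$, concludes the proof.
\end{proof}

Until the proof of Theorem~\ref{thm:main} we assume that the conclusion of
Lemma~\ref{lem:walks} holds.

With the current state we store the flat arcs and the twisted arcs in two search trees sorted by
key. For each block and vertex we list the arcs of the block that leave it and that enter it.
The walk $P_{(r,j)}(v)$ extends $P_{(r-1,j)}(u)$ by one move, for some $u$, and we keep these
$O(n)$ candidates in a search tree as well. Removing a live arc then costs $n^{o(1)}$. A changed
walk costs $n^{1+o(1)}$, which pays for updating the candidates of the neighbors and reassigning
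the arcs at its end vertex. Merging two clusters costs $O(n)$ for the table of leading arcs.
We process walks by increasing $r$. Passing from $S_\tau$ to $S_{\tau'}$, $\tau'\le\tau$, thus
takes time
\begin{equation}\label{eq:update}
\big(1+\Phi(\tau')-\Phi(\tau)\big)\,n^{1+o(1)},
\end{equation}
provided that we know $V_{\tau'}$, the new clusters with their potentials, and the arcs of
$A_\tau$ with $|\rho|>\tau'$. A log of the changes lets us undo them in the same time.

\subsection{A Sparse Model.}
For an integer \emph{budget} $J\ge1$, the \emph{horizon} of $S_\tau$ is
\[
\eta_J(\tau)=\min\{\eta\ge0:\Phi(\eta)-\Phi(\tau)<J\}\le\tau .
\]
The algorithm does not know this number. Nevertheless it can build a small digraph $M$, the
\emph{model}, which determines $p^*$ on $V_\tau$ up to a polynomial multiple of the horizon.

The $3nJ$ lowest and the $3nJ$ highest arcs in each of the two sorted trees are called
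\emph{outliers}. If a tree has at most $6nJ$ arcs, they are all outliers. The other live arcs are
\emph{plain}. We \emph{keep} the following arcs:
\begin{itemize}
\item all outliers and all arcs of reference walks;
\item for each block and each vertex, $J$ plain arcs of the block that leave the vertex and $J$
that enter it, or all of them if there are fewer.
\end{itemize}
The vertices of $M$ are the clusters, contracted along $p^*$, and two kinds of \emph{relays}.
Each kept arc $e=(u,v)$ gives a relay $z$ with arcs $(u,z)$ and $(z,v)$, both of weight $w_e/2$.
Next, let $Z$ be a block with index $i$. Let $T_Z$ be the set of vertices left by at least $J$
plain arcs of $Z$, and $H_Z$ the set of those entered by at least $J$. If both sets are nonempty,
we pick a plain arc $e_Z\in Z$ and add a relay $z$, called a \emph{hub}, with the arcs
\[
(u,z)\text{ of weight }w(C_{e_Z})-w(P_i(u))\ \ (u\in T_Z),\qquad
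(z,v)\text{ of weight }w(P_i(v))\ \ (v\in H_Z).
\]
An arc of $Z$ that is not kept runs from $T_Z$ to $H_Z$. Hence $M$ is strongly connected.
Each vertex meets $O(k)$ blocks per index, so $M$ has $Jn^{1+o(1)}$ arcs and is built in that
time. It has at most $3n^2$ vertices.

We extend a potential from the clusters to a relay by making the lowest entering level and the
lowest leaving level equal. This extension is monotone and commutes with adding constants, so it
does not increase $\osc(p-q)$. For a potential $q$ of $M$, let $\beta_M(q)$ be its imbalance.
Let $\lambda_M(q)$ be twice the least $t$ for which the arcs of $M$ of level at most $t$ have a
component that contains more than $n/2$ vertices of $V$. Finally, put $K=n^4$.

\begin{lemma}\label{lem:model}
Let $\eta=\eta_J(\tau)$. Then $\beta_M(p^*)\le n\eta$, and every potential $q$ of $M$ satisfies
\begin{equation}\label{eq:model}
\max\big\{\osc(q-p^*),\,|\lambda_M(q)-\lambda^*|\big\}\le K\big(\beta_M(q)+\eta\big).
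\end{equation}
\end{lemma}

\begin{proof}
We write $x\lesssim y$ if $x\le y+Ck^2\eta$ for an absolute constant $C$, and $x\approx y$ if
also $y\lesssim x$. A reference walk is \emph{stable} if it is still present and unchanged in
$S_\eta$. Its arcs then satisfy $|\rho|\le\eta$, and it ends in $V_\eta$.

\emph{Step 1: Plain arcs.}
Fewer than $nJ$ live arcs are missing from $A_\eta$, and fewer than $J$ walks are unstable.
Hence, for all but fewer than $3nJ$ live arcs $e$, the walk $C_e$ lies in $A_\eta$. By
\eqref{eq:closed}, the key of such an arc is within $(4k+1)\eta$ of $0$ if it is flat, and of
$\lambda^*$ if it is twisted. Every plain arc lies between two such arcs in its sorted tree.
Therefore
\begin{equation}\label{eq:plain}
|w(C_e)-h(C_e)\lambda^*|\le(4k+1)^2\eta\qquad\text{for every plain arc }e .
\end{equation}

\emph{Step 2: Hubs.}
Fix a block $Z$ with hub $z$, index $i$ and starting vertex $o$. Let $u\in T_Z$. The heads of
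the $J$ kept plain arcs of $Z$ leaving $u$ lie in different clusters, because live arcs are
leading. If $x$ of these arcs have $\rho<-\eta$, then $x+1$ clusters lie in one component of
$\{\rho<-\eta\}$. In that case the number of clusters drops by at least $x$ from $S_\tau$ to
$S_\eta$. This drop and the number of unstable walks add up to less than $J$. So there is a kept
plain arc $(u,v')\in Z$ such that $P_i(v')$ is stable and
\[
a_u:=\rho(u,v')\ge-\eta .
\]
In the same way, each $v\in H_Z$ has a kept plain arc $(u',v)\in Z$ such that $P_i(u')$ is stable
and $b_v:=\rho(u',v)\ge-\eta$.

Put $y(x)=w(P_i(x))+p^*(x)$ and $\sigma(u,v)=w(C_{e_Z})+y(v)-y(u)$. For $u\in T_Z$ and
$v\in H_Z$, this is the sum of the levels of $(u,z)$ and $(z,v)$ under $p^*$. By
\eqref{eq:plain}, every plain arc $(u,v)\in Z$ has $\ell_{p^*}(u,v)\approx\sigma(u,v)$.
If $P_i(x)$ is stable, then $y(x)\approx p^*(o)+h(P_i(x))\lambda^*$. Since
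$h(C_{e_Z})=h(P_i(u'))+1-h(P_i(v'))$, we get $\sigma(u',v')\approx\lambda^*$. The identity
$\sigma(u,v)+\sigma(u',v')=\sigma(u,v')+\sigma(u',v)$ now gives
\begin{equation}\label{eq:sum}
\sigma(u,v)\approx\lambda^*+a_u+b_v\qquad(u\in T_Z,\ v\in H_Z).
\end{equation}

Define the \emph{excess} of an arc of $M$ by $\mathrm{ex}=2\ell_{p^*}-\lambda^*$. Both halves of
a kept arc $e$ have excess $\rho(e)$. Let $(u_0,z)$ and $(z,v_0)$ be the lowest arcs entering and
leaving $z$. Both have level $\sigma(u_0,v_0)/2$. By \eqref{eq:sum}, $a_{u_0}\lesssim a_u$ and
$b_{v_0}\lesssim b_v$, and
\begin{equation}\label{eq:excess}
\begin{aligned}
\mathrm{ex}(u,z)&\approx2a_u-a_{u_0}+b_{v_0}\gtrsim\max\{a_u,b_{v_0},0\},\\
\mathrm{ex}(z,v)&\approx2b_v-b_{v_0}+a_{u_0}\gtrsim\max\{b_v,a_{u_0},0\}.
\end{aligned}
\end{equation}

\emph{Step 3: For each live arc $e=(u,v)$, the model has a directed path from $u$ to $v$ whose
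excesses are $\lesssim\rho(e)$.}
This is clear if $e$ is kept. Otherwise $\rho(e)\approx a_u+b_v\gtrsim0$. Suppose first that
$\rho(e)\le\eta$. Then $a_u,b_v,a_{u_0},b_{v_0}\approx0$, and the path through the hub works by
\eqref{eq:excess}. Since $V_\eta$ is strongly connected by arcs with $\rho\le\eta$, it follows
that any two vertices of $V_\eta$ are joined in $M$ by a directed path with excesses $\lesssim0$.
For general $e$, take the kept arc $(u,v')$, then such a path from $v'$ to $u'$, and then the
kept arc $(u',v)$. All excesses on it are $\lesssim\max\{a_u,b_v,0\}\lesssim\rho(e)$.

\emph{Step 4: The imbalance.}
A kept arc $e$ lies on a cycle of $D_\tau$ on which $\rho\le\rho(e)$. Step 3 turns it into a
closed directed walk of $M$ through both halves of $e$, with excesses $\lesssim\rho(e)$.
For a hub arc $(u,z)$, continue with $(z,v_0)$, whose level is not larger. The kept arcs of Step 2
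attach $u$ and $v_0$ to $V_\eta$. Hence $u$ and $v_0$ lie in one component of
$\{\rho\le\max(a_u,b_{v_0},\eta)\}$ in $D_\tau$, and this component is strongly connected by
Lemma~\ref{lem:local}-(i). Step 3 and \eqref{eq:excess} give a path from $v_0$ back to $u$ with
excesses $\lesssim\mathrm{ex}(u,z)$. Arcs $(z,v)$ are symmetric. Thus
$\beta_M(p^*)\le Ck^2\eta\le n\eta$.

\emph{Step 5: Conclusion.}
By Step 3, $V_\eta$ is connected in $M$ by arcs of excess $\lesssim0$, so
$\lambda_M(p^*)\lesssim\lambda^*$. By \eqref{eq:excess}, arcs of excess below $-Ck^2\eta$ are
halves of arcs with $\rho<0$. Their components contain at most $n/2$ vertices of $V$. Hence
$|\lambda_M(p^*)-\lambda^*|\le n\eta$. Lemma~\ref{lem:stab}-(ii) gives
$\osc(q-p^*)\le\frac32n^2(\beta_M(q)+n\eta)$. Together with
$|\lambda_M(q)-\lambda_M(p^*)|\le2\osc(q-p^*)$, this proves \eqref{eq:model}.
\end{proof}

To \emph{sharpen} a potential on $V_\tau$, we retain its value at one vertex of each cluster and
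fill in the cluster along $p^*$. We then extend it to the relays and apply
Proposition~\ref{prop:reduce} to $M$ with $R=K^4$. This takes expected time $Jn^{1+o(1)}$.
The next lemma shows that sharpening either reaches the horizon or lets us pass the scale of the
previous error.

\begin{lemma}\label{lem:advance}
Let $\eta=\eta_J(\tau)$. Suppose that a potential $q_0$ on $V_\tau$ satisfies
$\osc(q_0-p^*)\le2nK\eta'$ for some finite $\eta'\le\tau$, and let $q$ be obtained by sharpening
it. If $\beta_M(q)>\eta$, then we can \emph{advance} to a state $S_{\tau'}$ with
\[
\eta\le\tau'<\eta' .
\]
The procedure does not use the values of $\eta$ or $\eta'$. It takes time $Jn^{1+o(1)}$, apart
from exact calls of sizes $2\le n_j\le n/2$. The sum $\sum_j(n_j-1)$ is at most the drop in the
number of clusters, and hence less than $J$.
\end{lemma}

\begin{proof}
Put $b=\beta_M(q)$. Lemmas~\ref{lem:stab} and~\ref{lem:model} give
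$b\le(n\eta+4nK\eta')/K^4$. Since $b>\eta$, we obtain $b\le8n\eta'/K^3$, and so $K^2b<\eta'$.

Let $\delta=2Kb$, so that $\delta\ge\eta$. For live arcs put
$\hat\rho(e)=\ell_q(e)-\lambda_M(q)$. By \eqref{eq:model}, $|\hat\rho-\rho|\le2\delta$. Flag every
reference walk that contains an arc with $|\hat\rho|>3\delta$. Flagged walks are unstable, so
there are fewer than $J$ of them. Let $Q$ consist of the kept arcs and of all live arcs at the end
vertices of flagged walks. Then $|Q|\le Jn^{1+o(1)}$.

A live arc $e\notin Q$ is plain, and the two reference walks in $C_e$ have $|\rho|\le5\delta$ on
all their arcs. By \eqref{eq:closed} and \eqref{eq:plain}, $|\rho(e)|\le n\delta$. As
$|Q|\le n^2$, sorting yields a number $\tau'\in[n\delta,n^3\delta]$ at distance more than
$2\delta$ from $|\hat\rho(e)|$ for all $e\in Q$. Then $\eta\le\tau'\le K^2b<\eta'$, and we know
exactly which live arcs have $\rho>\tau'$ and which have $\rho<-\tau'$.

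The ends of a live arc outside $Q$ are joined by kept arcs with $|\rho|\le5\delta$. Thus
$V_{\tau'}$ and the new clusters are found by computing components with the arcs of $Q$ alone.
By Lemma~\ref{lem:local}-(i), $p^*$ is balanced on each new cluster. If such a cluster consists of
$n_j\ge2$ old ones, an exact call on the leading arcs between them gives $p^*$ on it. Finally
we apply \eqref{eq:update}, where $\Phi(\tau')-\Phi(\tau)<J$ because $\tau'\ge\eta$.
\end{proof}

\subsection{The Recursion.}
We first treat the budget $J=1$. This is where the algorithm jumps over scales.

\begin{lemma}\label{lem:base}
In state $S_\tau$, a potential $q$ on $V_\tau$ with $\osc(q-p^*)\le2K\eta_1(\tau)$ can be found
in time $n^{1+o(1)}$.
\end{lemma}

\begin{proof}
Let $\eta=\eta_1(\tau)$. No event occurs between $S_\tau$ and $S_\eta$. So the set $F$ of arcs of
reference walks lies in $A_\eta$. As every live arc is covered, $F$ connects all clusters. Choose
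a spanning tree of the clusters within $F$.

If twisted arcs exist, more than half of them belong to $A_\eta$. By \eqref{eq:closed}, their
median key $\lambda$ then satisfies $|\lambda-\lambda^*|\le n\eta$. Otherwise, take a cycle of
$D_\tau$ and replace each of its arcs by its two reference walks. All arcs are flat, so this gives
a closed walk on the clusters, within $F$, with $h\ne0$. Hence some undirected fundamental cycle
$C$ of the tree in $F$ has $h(C)\ne0$. We find one by summing along the tree, and put
$\lambda=w(C)/h(C)$, using the weights of $D_\tau$. Again $|\lambda-\lambda^*|\le n\eta$.

Let $q$ be the potential of $D_\tau$ that gives every tree arc the level $\lambda$. Then
$\osc(q-p^*)\le n(n+1)\eta$.
\end{proof}

For a power of two $J$, we run Algorithm~\ref{alg}. It leaves the current state unchanged.

\begin{algorithm}[ht]
\DontPrintSemicolon
\lIf{$J=1$}{return the potential of Lemma~\ref{lem:base}}
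build the model $M$ with budget $J$\;
sharpen the output of $\Solve(J/2)$ to get $q_1$; if $\beta_M(q_1)=0$, return $q_1$\;
advance with $q_1$ to $S_{\tau'}$ as in Lemma~\ref{lem:advance}\;
let $q$ be the output of $\Solve(J/2)$ in this state, and undo the advance\;
extend $q$ to $V_\tau$ by an exact call on $V_\tau$ with $V_{\tau'}$ contracted along $q$\;
sharpen the extension in $M$ to get $q_2$\;
return whichever of $q_1,q_2$ has the smaller $\beta_M$, restricted to $V_\tau$\;
\caption{$\Solve(J)$ in state $S_\tau$}\label{alg}
\end{algorithm}

We cannot test the hypothesis $\beta_M(q_1)>\eta_J(\tau)$ of Lemma~\ref{lem:advance}. When it
fails, line 4 may produce something that is not a state. We therefore enforce the deterministic
time bounds stated above and the bounds on the sizes of exact calls. In line 6 the size bound is
$J$, since each removed vertex causes an event; this instance is formed in time $O(nJ)$. We also
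check that all live arcs are covered and that $M$ is strongly connected.

If a bound is exceeded, a check fails, or an operation cannot be carried out, the current call
undoes its changes. It then returns $q_1$, or an arbitrary potential if $q_1$ is not yet
available. These safeguards never apply in a true state before line 4, nor afterwards when the
hypothesis holds. Exact calls always receive a weighted complete digraph, so they remain valid in
every case.

\begin{prop}\label{prop:solve}
In state $S_\tau$, the output $q$ of $\Solve(J)$ satisfies $\osc(q-p^*)\le2K\eta_J(\tau)$.
\end{prop}

\begin{proof}
We use induction on $J$, starting from Lemma~\ref{lem:base}. Let $\eta=\eta_J(\tau)$. By
\eqref{eq:model}, it suffices to show that the returned potential has $\beta_M\le\eta$. If
$\beta_M(q_1)\le\eta$, this holds whatever happens in lines 4--7.

Otherwise Lemma~\ref{lem:advance} applies with $\eta'=\eta_{J/2}(\tau)$, and line 4 reaches a true
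state with $\eta\le\tau'<\eta_{J/2}(\tau)$. Thus $\Phi(\tau')-\Phi(\tau)\ge J/2$. Since
$\Phi(\eta)-\Phi(\tau)<J$, we get $\Phi(\eta)-\Phi(\tau')<J/2$, that is,
$\eta_{J/2}(\tau')\le\eta$. By induction and Lemma~\ref{lem:local}, the extension in line 6
differs from $p^*$ by at most $2nK\eta$ in oscillation. If $\beta_M(q_2)>\eta$, then
Lemma~\ref{lem:advance} with $\eta'=\eta$ would produce a number in the empty interval
$[\eta,\eta)$. Hence $\beta_M(q_2)\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: The algorithm.}
Let $J_*$ be the largest power of two not exceeding $n/(\Lambda\ln n)$. An \emph{attempt} draws
the random orders, sets up $S_\infty$ in time $n^{2+o(1)}$, and proceeds in rounds. A round in
state $S_\tau$ builds the model $M$ with budget $\lceil\Lambda n\rceil$, whose horizon is $0$.
It calls $\Solve(J_*)$ and sharpens the result in $M$ to get $q$.

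If $\beta_M(q)>0$, we advance permanently. By Proposition~\ref{prop:solve} and
Lemma~\ref{lem:advance}, the new state has $\tau'<\eta_{J_*}(\tau)$, so $\Phi$ grows by at least
$J_*$. Hence $\beta_M(q)=0$ occurs within $2\Lambda n/J_*=n^{o(1)}$ rounds. At that point
$q-p^*$ is constant on $V_\tau$, by \eqref{eq:model}. We contract $V_\tau$ in $D$ along $q$ and
make a last exact call, of size at most $n/2+1$. By Lemma~\ref{lem:local}-(ii), it returns $p^*$.

We enforce the bound on the number of rounds, as well as the time and size bounds within each
round. We also test the final potential by computing its imbalance in $D$. If anything fails,
we start a new attempt. The output is therefore always correct. By Lemma~\ref{lem:walks}, the
expected number of attempts is $1+o(1)$.

\emph{Step 2: Time outside exact calls.}
For each power of two $J\le J_*$, an attempt calls $\Solve(J)$ at most $2\Lambda n/J$ times.
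Each of these calls spends expected time $Jn^{1+o(1)}$ outside its subcalls. Each round spends
a further $n^{2+o(1)}$. The expected total over all attempts is thus at most $n^2G(n)$, for a
nondecreasing function $G(n)=n^{o(1)}$.

\emph{Step 3: Exact calls.}
We sum the squares of their sizes over one attempt. Lines 4 and 6 of one call of $\Solve(J)$
contribute at most $5J^2$. All calls of $\Solve$ together thus contribute at most
\[
\sum_J\frac{2\Lambda n}{J}\,5J^2\le20\Lambda nJ_*=o(n^2).
\]
The permanent advances satisfy $\sum_j(n_j-1)\le n$ in total, with $2\le n_j\le n/2$. Since
$n_j^2\le(n_j-1)(n_j+2)$, they contribute at most $n(n/2+2)$. The last call contributes at most
$(n/2+1)^2$. The sum is $(\frac34+o(1))n^2$ per attempt, and hence at most $\frac45n^2$ in
expectation over all attempts. By induction on $n$, the expected time is at most
$n^2G(n)+\frac45n^2\cdot5G(n)=5n^2G(n)$.
\end{proof}

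\begin{remark}
The bound counts arithmetic operations rather than bit operations. Its factor $n^{o(1)}$ includes
that of Theorem~\ref{thm:solver}, and we make no claim of practical speed. For moderate sizes,
Proposition~\ref{prop:centroid} together with \cite{YTO} is a simple replacement for the spanning
tree rule. Our argument does not give an exact bound $m^{1+o(1)}$ for sparse digraphs.
\hfill$\diamond$
\end{remark}

\section{Cycle Means and Games.}\label{sec:appl}
We close with three problems that reduce to Theorem~\ref{thm:main}.

\subsection{Cycle Means.}
The mean of a cycle is its weight divided by its number of arcs. The minimum cycle mean of a
strongly connected digraph is the min-plus eigenvalue of its weight matrix.

\begin{corollary}
For a strongly connected simple digraph with $n$ vertices and real weights, the balanced
potential and a cycle of minimum mean can be computed exactly in expected time $n^{2+o(1)}$.
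\end{corollary}

\begin{proof}
Let $d=\max w-\min w$. Since $\beta(0)\le d$, the balanced potential has oscillation at most
$nd/2$. If we add all missing arcs with weight $\max w+nd+1$, their levels exceed those of all
original arcs. So the same potential is balanced on the complete digraph, and
Theorem~\ref{thm:main} finds it. An arc of least level lies on a cycle whose arcs all have that
level. Cycle means can be computed from levels, so this cycle has minimum mean.
\end{proof}

\subsection{Assignment Games.}
Consider $n$ sellers and $n$ buyers with surpluses $a_{ij}\ge0$, numbered so that the diagonal is
an optimal matching. The core is the nonempty set of payoffs $u,v\ge0$ with $u_i+v_j\ge a_{ij}$
and $u_i+v_i=a_{ii}$. By \cite{SR}, the nucleolus is the point of the core that lexicographically
maximizes the increasingly sorted list of the numbers $u_i$, $v_j$ and $u_i+v_j-a_{ij}$.
The algorithm given there takes $O(n^4)$ operations.

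\begin{corollary}
Given an optimal matching, the nucleolus can be computed exactly in expected time $n^{2+o(1)}$.
\end{corollary}

\begin{proof}
On $\{0,1,\dots,n\}$ put $w_{i0}=0$, $w_{0j}=a_{jj}$ and $w_{ij}=a_{jj}-a_{ij}$ for distinct
$i,j\ge1$. With $u_i=p(0)-p(i)$ and $v_j=a_{jj}-u_j$, the levels are $u_i$, $v_j$ and
$u_i+v_j-a_{ij}$. By Lemma~\ref{lem:stab}, the balanced potential maximizes their sorted list.
Its levels are nonnegative because the core is nonempty. So it gives the nucleolus.
\end{proof}

\subsection{Stackelberg--Cournot--Nash Equilibria.}
In the game of \cite[Section 5]{AN}, an agent of type $x$ who takes action $y$ pays
$c(x,y)+k(y)+\partial_y\mathcal E[\nu]$. Here $k$ is a toll chosen by a principal, $\nu$ is the
distribution of actions, and $\mathcal E$ is a differentiable congestion energy.

Suppose that tolls are unrestricted and that the principal wants to implement a distribution
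$\nu$ of full support. Let $\gamma$ be an optimal coupling of $\mu$ and $\nu$. The entropic tolls
$-\psi^\varepsilon-\nabla\mathcal E[\nu]$ converge to $\hat k=-\hat\psi-\nabla\mathcal E[\nu]$.
Under $\hat k$, an agent of type $x$ who takes action $y$ pays $\hat\varphi(x)$ plus the slack of
the centroid at $(x,y)$. Thus $\gamma$ is an equilibrium. By Proposition~\ref{prop:centroid}, any
choice that no optimal coupling uses is strictly worse for the agent. Given $\gamma$ and
$\nabla\mathcal E[\nu]$, Corollary~\ref{cor:main} computes $\hat k$ exactly in almost-linear
expected time.

\end{document}
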